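\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\re}{Re}
\newcommand{\DS}{\mathcal{DS}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tP}{\widetilde{\Pr}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}

\begin{document}

\title{Domains of attraction of broadly discrete stable distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrete stability replaces scaling by binomial thinning and shifts by Poisson translation. The corresponding central limit problem has an obstacle with no classical counterpart: removing a Poisson variable from a thinned sum need not leave a probability distribution. We show that every non-Poisson limit of i.i.d.\ sums normalized in this way is discrete stable, and we determine the domain of attraction for every index $\alpha\neq2$. For $\alpha<2$ it consists of the count distributions whose tail is regularly varying with index $-\alpha$. For non-integer $\alpha>2$, the factorial cumulants of orders $2,\ldots,\lfloor\alpha\rfloor$ must also vanish. The Hermite case $\alpha=2$ is unlike the Gaussian one. An overdispersed distribution with finite variance is attracted to a Hermite law if, for some $C$, it gives mass at least $\exp(-Cx^{2/3})$ to each interval $[x,Cx]$ with $x\geq1$. The exponent $2/3$ is sharp. Under a tail condition that excludes long gaps, we give necessary and sufficient conditions for Hermite convergence for steep light tails and for heavy tails with all moments finite. Finally, the limits of Poisson-centered null arrays are exactly the laws whose generating function has no zeros in the open unit disc.
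\end{abstract}

\tableofcontents

\section{Introduction}

Stable distributions owe their role in modeling to the generalized central limit theorem, which identifies them as the limits of normalized sums and says which summands lead to which limit. For count variables, Steutel and van Harn \cite{svh} introduced a strict form of stability based on binomial thinning. Its limit theory needs no centering and follows from the classical one \cite{svh,grabchak}. The Poisson case is the law of thin numbers \cite{hjk}. Recently Townes \cite{townes} and Aldridge \cite{aldridge} independently added Poisson translation as the analog of a shift. They obtained broadly discrete stable laws for all $\alpha\in(0,2]$, with the Hermite distribution in place of the Gaussian.

Which count distributions do these laws attract? To center a thinned sum one must remove a Poisson variable that carries nearly all of its mean, and the result may have negative probabilities. The closest earlier work is the Hermite convergence theorem of J{\o}rgensen and Kokonendji \cite[Section 2.4]{jk}. They showed that for overdispersed summands the generating functions of the formally normalized sums tend to a Hermite generating function, but they did not show that these sums exist. Existence is immediate for compound Poisson summands and fails for bounded ones. To our knowledge it has not been studied beyond such cases.

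We solve the problem for every $\alpha\neq2$ (Theorem \ref{thm:main}). For $\alpha<2$, regular variation of the tail is necessary and sufficient, with no smoothness assumption on the individual probabilities. Non-integer indices $\alpha>2$ also occur, and attract certain equidispersed summands. For $\alpha=2$ the classical conditions are not sufficient. Under the tail condition of Definition \ref{def:adm}, we find exact criteria for steep light tails and for heavy tails with all moments finite (Theorem \ref{thm:hermite}). A negative third factorial cumulant rules out Hermite convergence when the tail is lighter than $\exp(-Cx^{2/3})$ for every $C$, and is harmless under a matching lower bound (Corollary \ref{cor:threshold}). We also find all limits of null arrays (Theorem \ref{thm:array}), many of which are not infinitely divisible.

The existence question asks whether a high power of a signed power series has nonnegative coefficients. For a fixed polynomial this was settled in \cite{deangelis,be,ms}. We use the theorem of De Angelis \cite{deangelis}, the saddle point approach of these papers, and an idea of P\'olya \cite{polya}. Our series are infinite and change with the exponent, and their radius of convergence can tend to zero. The main additional step is to show that large values of the summands absorb the negative terms.

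\section{Preliminaries}

Throughout, $X,X_1,X_2,\ldots$ are i.i.d.\ count variables, that is, they take values in $\{0,1,\ldots\}$. We put $S_n=X_1+\cdots+X_n$ and $m=\E[X]$. The point mass at zero counts as Poisson. We write $[w^k]F$ for a Taylor coefficient at zero, and $F\succeq0$ if all these coefficients are nonnegative. Karamata's theorem, Potter's bounds and the monotone density theorem are used as in \cite[Chapter 1]{bgt}.

\subsection{Generating functions}

Let $G(z)=\E[z^X]$ be the probability generating function (PGF) of $X$. For $0<a<1$ define
\[f_j(a)=\frac{G^{(j)}(1-a)}{j!}=\E\left[\binom Xj(1-a)^{X-j}\right],\qquad \kappa_j(a)=(\log G)^{(j)}(1-a).\]
The \textit{factorial cumulants} are $\kappa_j=\lim_{a\downarrow0}\kappa_j(a)$. Thus $\kappa_1=m$ and $\kappa_2=\var[X]-m$, and $X$ is \textit{overdispersed} if $\kappa_2>0$. By the next lemma, $\kappa_j$ exists in $(-\infty,\infty]$ whenever $\E[X^{j-1}]<\infty$.

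\begin{lemma}\label{lem:moments}
The following hold as $a\downarrow0$.
\begin{enumerate}[label=(\roman*)]
\item If $\E[X^j]=\infty$, then $f_j\to\infty$ and $f_{j-1}/f_j\to0$.
\item If $\E[X^2]=\infty$, then $f_1^2/f_2\to0$.
\item If $p$ is the least integer $p\geq2$ with $\E[X^p]=\infty$, then $\kappa_p(a)\sim G^{(p)}(1-a)\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Monotone convergence gives $f_j\to\infty$. Split the expectations at a large integer $L$. This gives $f_{j-1}\leq2^L+jf_j/(L-j)$ and, by Cauchy--Schwarz, $f_1\leq L+2\sqrt{\Pr(X>L)f_2}$. Parts (i) and (ii) follow. For (iii), $\kappa_p(a)$ is $G^{(p)}/G$ plus a polynomial in the ratios $G^{(i)}/G$ with $i<p$, all evaluated at $1-a$. These ratios are bounded if $p\geq3$, and (ii) covers $p=2$.
\end{proof}

\begin{lemma}\label{lem:tauber}
(\cite{feller}, Sections VIII.9 and XIII.5)
Let $p$ be an integer and $0<\alpha<p$. Then $G^{(p)}(1-a)$ is regularly varying at zero with index $\alpha-p$ if and only if $\Pr(X>x)$ is regularly varying with index $-\alpha$. In that case $\E[X^p;X\leq x]\sim\frac{\alpha}{p-\alpha}x^p\Pr(X>x)$. If $\E[X^2]=\infty$, then $G''(1-a)$ is slowly varying if and only if $\E[X^2;X\leq x]$ is.
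\end{lemma}

\subsection{Normalized sums}

The binomial thinning $a\circ X$ has PGF $G(1-a+az)$. The Poisson translation $X\oplus\mu$ has PGF $G(z)e^{\mu(z-1)}$, and it \textit{exists} when this function has nonnegative coefficients \cite{jk,townes}.

\begin{definition}\label{def:attr}
$X$ is \textit{attracted} to a count variable $V$ if there are $a_n\in(0,1]$ and $b_n\in\mathbb{R}$ such that $V_n=(a_n\circ S_n)\oplus(-b_n)$ exists for all large $n$ and converges to $V$ in distribution (equivalently, in total variation).
\end{definition}

Translating first and thinning afterwards, as in \cite{jk}, gives variables of the same form but a stronger existence requirement. The generating function of $V_n$ is
\[G_n(z)=G(1-a_n+a_nz)^n\,e^{-b_n(z-1)}.\]
We study it through the series
\begin{equation}\label{eq:Psi}
\Psi_{a,\varepsilon}(w)=\frac{G(1-a+w)}{G(1-a)}\,e^{-\beta w}=\exp\Big(\varepsilon w+\sum_{j\geq2}\kappa_j(a)\frac{w^j}{j!}\Big),\qquad\beta=\kappa_1(a)-\varepsilon.
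\end{equation}
If $a=a_n<1$ and $b_n=na\beta$, then $G_n(z)=G_n(0)\Psi_{a,\varepsilon}(az)^n$. Hence
\[V_n\text{ exists}\iff\Psi_{a,\varepsilon}^n\succeq0,\]
and this property is preserved when $\varepsilon$ increases. We put $\eta_n=G_n'(0)/G_n(0)=na\varepsilon$.

\begin{definition}\label{def:ds}
For $\alpha>0$ and $\gamma\neq0$, the \textit{discrete stable} law $\DS(\alpha,\gamma,\delta)$ has PGF
\[\begin{cases}\exp\big(\delta(z-1)+\gamma(1-z)^\alpha\big)&\alpha\neq1\\ \exp\big(\delta(z-1)+\gamma(1-z)\log(1-z)\big)&\alpha=1\end{cases}\]
whenever this is a valid PGF. The \textit{domain of attraction} $\D(\alpha)$ is the set of count variables attracted to some such law of index $\alpha$.
\end{definition}

For $\alpha\leq2$ these are the non-Poisson laws of \cite{townes,aldridge}. They exist exactly when $\delta\geq\alpha\gamma$, with $\gamma<0$ for $\alpha<1$ and $\gamma>0$ otherwise.

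\subsection{Two positivity lemmas}

\begin{definition}\label{def:adm}
Suppose $0<m<\infty$. We call $X$ \textit{admissible} if one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item $X$ is \textit{gap-free}: for some $C$ and all $x\geq1$, $\Pr(x\leq X\leq Cx)\geq e^{-Cx}$.
\item $X$ is mixed Poisson, with a mixing variable $\Lambda\geq0$ such that $\Pr(\Lambda>2m)>0$.
\end{enumerate}
Let $1+R$ be the radius of convergence of $G$. We call $X$ \textit{heavy tailed} if $R=0$ and \textit{light tailed} otherwise. A light tailed $X$ is \textit{steep} if $R=\infty$ or $G'(x)/G(x)\to\infty$ as $x\uparrow1+R$.
\end{definition}

For example, $X$ is gap-free if its tail is regularly varying, or if its probabilities are eventually bounded below by a positive geometric sequence.

\begin{lemma}\label{lem:far}\textit{High order coefficients}

Let $X$ be admissible. For $a\leq1/2$ and $0\leq\beta\leq m$ in Equation \ref{eq:Psi}, put $u_k=[w^k]\Psi_{a,\varepsilon}^n$.
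\begin{enumerate}[label=(\roman*)]
\item There are integers $K,n_0$ and constants $C_n$, independent of $a$ and $\beta$, such that for $n\geq n_0$ and $k\geq Kn$,
\[u_k\geq0\qquad\text{and}\qquad\E[X^k(1-a)^X]\leq(C_nk)^k(1+u_k).\]
\item If $X$ is heavy tailed and $c>0$, then $u_k\geq0$ for all $k\geq cn$ once $n$ is large and $a$ is small, uniformly in $\beta$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:far}. We will apply part (i) to blocks of a fixed size $\ell\in\{n_0,n_0+1\}$. Every large $n$ can be split into such blocks:
\begin{equation}\label{eq:blocks}
n=n_0N_1+(n_0+1)N_2,\qquad N_1,N_2=\frac{n}{2n_0+1}+O(1).
\end{equation}

\begin{lemma}\label{lem:poly}
Let $P(z)=B(1+z)+\sum_{j=2}^dc_jz^j$ with real $c_j$, $d\geq3$ and $c_{d-1},c_d>0$. For each sufficiently large $B$, $P$ is positive on $[0,\infty)$, and there is $j_0$ such that all $jd+1$ coefficients of $P^j$ are positive for $j\geq j_0$.
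\end{lemma}
\begin{proof}
Positivity on $[0,\infty)$ is clear. De Angelis's theorem (\cite{deangelis}; see \cite[Theorem 1]{ms}) gives the conclusion about powers for any real polynomial whose first two and last two coefficients are positive and which satisfies $|P(z)|<P(|z|)$ off $[0,\infty)$. For a real polynomial $Q=\sum q_jz^j$,
\[Q(r)^2-|Q(re^{i\theta})|^2=2\sum_{j<k}q_jq_kr^{j+k}\big(1-\cos(k-j)\theta\big),\]
and $1-\cos j\theta\leq j^2(1-\cos\theta)$. For $Q=P-B(1+z)$, the term $(d-1,d)$ dominates when $r$ exceeds some $r_1$ independent of $B$. Together with $|1+z|<1+|z|$ this gives the inequality for $r>r_1$. For $r\leq r_1$ take $Q=P$. The term $(0,1)$ is $2B^2r(1-\cos\theta)$, and the others are $O(Br(1-\cos\theta))$.
\end{proof}

\section{Discrete stable limits}

\subsection{The generalized central limit theorem}

\begin{definition}
For $\alpha\in(0,\infty)\setminus\{2,3,\ldots\}$, \textit{condition} $(A_\alpha)$ is that $\Pr(X>x)$ is regularly varying with index $-\alpha$ and $\kappa_j=0$ for all integers $2\leq j<\alpha$. \textit{Condition} $(A_2)$ is that either $0<\kappa_2<\infty$, or $\E[X^2]=\infty$ and $\E[X^2;X\leq x]$ is slowly varying.
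\end{definition}

\begin{theorem}\label{thm:main}\textit{Domains of attraction}
\begin{enumerate}[label=(\roman*)]
\item If $X$ is attracted to a non-Poisson $V$, then $V$ is discrete stable with an index $\alpha\notin\{3,4,\ldots\}$, and $(A_\alpha)$ holds.
\item For $\alpha\notin\{2,3,\ldots\}$, $X\in\D(\alpha)$ if and only if $(A_\alpha)$ holds.
\item If $\alpha<2$ and $(A_\alpha)$ holds, then $\Psi_{a,0}\succeq0$ for all small $a$, and $X$ is attracted to every discrete stable law of index $\alpha$.
\end{enumerate}
\end{theorem}

Part (iii) says that a single thinned summand has a Poisson factor of mean $\Pr(a\circ X=1)/\Pr(a\circ X=0)$. No larger factor is possible, since removing it would leave a negative probability at one.

\subsection{Possible limits}

The following proposition contains part (i) of the theorem and reduces the rest to the existence of $V_n$.

\begin{proposition}\label{prop:formal}\leavevmode
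\begin{enumerate}[label=(\roman*)]
\item If $V_n$ exists and converges to a non-Poisson $V$, the conclusion of Theorem \ref{thm:main}(i) holds. Moreover $a_n\to0$, $\eta_n$ converges, and $na_n^2\kappa_2(a_n)$ has a finite nonzero limit.
\item Assume $(A_\alpha)$. Then $|\kappa_2(a)|$ is regularly varying with index $\alpha-2$, so for each $c>0$ there are $a_n\to0$ with $na_n^2|\kappa_2(a_n)|\to c$. For any such $a_n$, if $\eta_n=\eta$ is constant and $V_n$ exists for large $n$, then $V_n$ converges to $\DS(\alpha,\gamma,\delta)$. Here $\delta-\alpha\gamma=\eta$, and $c=|\gamma\alpha(\alpha-1)|$, or $c=\gamma$ if $\alpha=1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $\chi_n(t)=(\log G_n)''(1-t)=na_n^2\kappa_2(a_nt)$ for $0<t<1$.

\textbf{Part (i).} The PGFs $G_n$ converge to the PGF $H$ of $V$ locally uniformly in the unit disc. So $\chi_n$ converges to $\chi(t)=(\log H)''(1-t)$ locally uniformly on $(0,1)$, together with all derivatives. The analytic function $\chi$ is not identically zero, because $V$ is not Poisson. A positive limit point of $a_n$ would force $\kappa_2(\cdot)\equiv0$ and hence $\chi\equiv0$. Thus $a_n\to0$.

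Let $\omega_n(t)=t^2\chi_n(t)$ and $\omega(t)=t^2\chi(t)$. With $p_j=\Pr(t\circ V_n=j)$ we have $\omega_n(t)=2p_2/p_0-(p_1/p_0)^2$. By tightness this tends to zero as $t\downarrow0$, uniformly in $n$, and we set $\omega(0)=0$. Also
\[\omega_{n+1}(t)=(1+1/n)\,\omega_n(ta_{n+1}/a_n).\]
If $a_{n+1}/a_n$ or its reciprocal had a limit point $\rho\in[0,1)$, we would get $\omega(t)=\omega(\rho t)$, and by iteration $\omega\equiv0$. Hence $a_{n+1}/a_n\to1$.

Fix $t_0$ with $\chi(t_0)\neq0$. As $x\downarrow0$ we can choose $n\to\infty$ with $x/a_n\to t_0$. So $\kappa_2(x)$ has the sign of $\chi(t_0)$ for small $x$, and
\begin{equation}\label{eq:rv}
\frac{\kappa_2(\lambda x)}{\kappa_2(x)}\to\frac{\chi(\lambda t_0)}{\chi(t_0)},\qquad0<\lambda\leq1.
\end{equation}
The limit is continuous and multiplicative in $\lambda$, so it equals $\lambda^{\alpha-2}$ for some $\alpha$. By analyticity $\chi$ is a multiple of $t^{\alpha-2}$ on $(0,1)$, and $\omega(0+)=0$ gives $\alpha>0$. Integrating twice shows that $V$ is discrete stable. In particular $H(0)>0$, so $\eta_n$ converges.

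If $\alpha\geq2$ is an integer, then $g(z)=\log H(z)=\delta(z-1)+\gamma'(z-1)^\alpha$ must satisfy $\re g(re^{i\theta})\leq g(r)$ for all $r>0$. Taking $\theta=\pi/\alpha$ and $r\to\infty$ gives $\gamma'>0$. If $\alpha\geq3$, then $\theta=2\pi/\alpha$ gives $\re g(re^{i\theta})-g(r)\sim\alpha\gamma'r^{\alpha-1}(1-\cos\theta)>0$, a contradiction.

If $\alpha=2$, then $\kappa_2(a)$ is positive and slowly varying near zero. When $\E[X^2]=\infty$, Lemmas \ref{lem:moments} and \ref{lem:tauber} give $(A_2)$. Otherwise $\kappa_2\geq0$, and $\kappa_3(a)$ is bounded below near zero. If $\kappa_2=0$, then $\kappa_2(a)=-\int_0^a\kappa_3(t)\,dt\leq Ca$, which contradicts slow variation.

If $\alpha\notin\{2,3,\ldots\}$, no derivative of $\chi$ vanishes. The argument for Equation \ref{eq:rv} then shows that $|\kappa_j(a)|$ is regularly varying with index $\alpha-j$ for every $j\geq2$. Let $p=\max(2,\lceil\alpha\rceil)$. We obtain $\kappa_j(a)\to0$ for $2\leq j<p$, and $|\kappa_p(a)|\to\infty$. So $p$ is the integer of Lemma \ref{lem:moments}(iii), and Lemma \ref{lem:tauber} gives $(A_\alpha)$.

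\textbf{Part (ii).} For $\alpha\leq2$, Lemmas \ref{lem:moments} and \ref{lem:tauber} give the regular variation. For $\alpha>2$ they show that $\kappa_p(a)$ is regularly varying with index $\alpha-p\in(-1,0)$, where $p=\lceil\alpha\rceil$. Karamata's theorem then gives
\begin{equation}\label{eq:karamata}
\kappa_j(a)=-\int_0^a\kappa_{j+1}(t)\,dt\sim-\frac{a\,\kappa_{j+1}(a)}{\alpha-j},\qquad j=p-1,\ldots,2.
\end{equation}
In all cases $\kappa_2(a)$ has constant sign near zero, and
\[\log G_n(1-t)=-\eta t-\int_0^1\min(u,t)\,\chi_n(u)\,du.\]
Here $\chi_n(u)\to\pm cu^{\alpha-2}$, and Potter's bounds justify dominated convergence. The limit has the stated form and tends to zero as $t\downarrow0$. The continuity theorem for PGFs completes the proof.
\end{proof}

\subsection{Existence of the normalized sums}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and (iii)]
Assume $(A_\alpha)$.

\textbf{Case of} $\alpha<2$. Put $\beta=\kappa_1(a)=f_1/f_0$. We claim that for all small $a$,
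\begin{equation}\label{eq:ratio}
f_{i+1}\geq\beta f_i\qquad\text{for every }i\geq0.
\end{equation}
This is an equality for $i=0$, and it follows from Lemma \ref{lem:moments}(ii) for $i=1$. For $i\geq2$, let $\Pr_i$ be the law of $X$ reweighted by $\binom xi(1-a)^x$. Then $f_{i+1}/f_i\geq\E_i[X-i]/(i+1)$.

Let $y=i/a$, $a\leq1/2$ and $0<\tau<1/(2e^4)$. The quantity $i!\binom xi(1-a)^x$ is at least $(y/2)^ie^{-4i}$ for $y<x\leq2y$, and at most $x^2(\tau y)^{i-2}$ for $x\leq\tau y$. Therefore
\[\frac{\Pr_i(X\leq\tau y)}{\Pr_i(y<X\leq2y)}\leq(2e^4)^2\,\frac{\E[X^2;X\leq\tau y]}{y^2\Pr(y<X\leq2y)}.\]
By Lemma \ref{lem:tauber} the right side tends to $C_\alpha\tau^{2-\alpha}$ as $y\to\infty$. Fix $\tau$ so that this limit is less than one. Since $y\geq2/a$, for small $a$ we have $\Pr_i(X>\tau y)\geq1/2$ for all $i\geq2$ at once. If also $a\leq\tau/2$, then $\E_i[X-i]\geq\tau y/4$, so $f_{i+1}/f_i\geq\tau/(6a)$. As $a\beta=\Pr(a\circ X=1)/\Pr(a\circ X=0)\to0$, the claim follows.

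Equation \ref{eq:ratio} says that $(1-\beta w)G(1-a+w)\succeq0$. Multiplying by
\[\frac{e^{-\beta w}}{1-\beta w}=\exp\Big(\sum_{j\geq2}\frac{\beta^jw^j}{j}\Big)\succeq0\]
gives $\Psi_{a,0}\succeq0$. So Proposition \ref{prop:formal}(ii) applies with every $c>0$ and $\eta\geq0$, which covers all laws of index $\alpha$.

\textbf{Case of} $\alpha>2$. Let $p=\lceil\alpha\rceil$, and choose $a=a_n$ as in Proposition \ref{prop:formal}(ii). Then $na\to\infty$ and $na^p\to0$. We first show that $na^j\kappa_j(a)/j!$ has a finite limit $c_j$ for each $j\geq2$, with $c_j>0$ for $j\geq p$. For $j\leq p$ this follows from Equation \ref{eq:karamata}. By the monotone density theorem, $na^jG^{(j)}(1-a)$ has a finite positive limit for every $j\geq p$. For $j>p$, the difference $a^j\kappa_j(a)-a^jG^{(j)}/G$ is a linear combination of products of two or more factors $a^iG^{(i)}/G$ whose orders sum to $j$. Such a product is $O(a^j)$ if all orders are below $p$. Otherwise it has one factor $O(1/n)$ and the others tend to zero. In both cases it is $o(1/n)$, as required.

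Now let $\ell\in\{n_0,n_0+1\}$, $d=\max(K\ell,p+1)$ and $\varepsilon=B/(na)$. Since $\kappa_1(a)=m-\int_0^a\kappa_2(t)\,dt=m+O(1/(na))$, we can fix $B$ so large that $0\leq\beta\leq m$ for large $n$ and Lemma \ref{lem:poly} applies to $P=B(1+z)+\sum_{j=2}^dc_jz^j$. Since $X$ is gap-free, Lemma \ref{lem:far}(i) and Equation \ref{eq:Psi} give
\begin{equation}\label{eq:split}
\Psi_{a,\varepsilon}(az)^\ell=\Big(1-\frac{B\ell}{n}\Big)+\frac\ell nP_n(z)+Q_n(z),
\end{equation}
where $Q_n\succeq0$ and $P_n$ is a polynomial of degree $d$ converging to $P$.

We claim that for some $\lambda$ and all large $n$, $P_n^je^{\lambda z}\succeq0$ for every $j\geq0$. By continuity, $P_n^j\succeq0$ for $j_0\leq j<2j_0$ when $n$ is large, and hence for all $j\geq j_0$. For $j<j_0$ we use P\'olya's device \cite{polya}. With $x=k/\lambda$,
\[k!\,\lambda^{-k}[z^k]\big(P_n^je^{\lambda z}\big)=\sum_i\big([z^i]P_n^j\big)\prod_{h<i}(x-h/\lambda).\]
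The right side is a polynomial in $x$ of degree $jd$ whose coefficients tend to those of $P^j$ as $n,\lambda\to\infty$. It is therefore positive on $[0,\infty)$ once $n$ and $\lambda$ are large. This proves the claim.

Expanding the powers of Equation \ref{eq:split} now gives $\Psi_{a,\varepsilon}(az)^{\ell N}e^{\lambda z}\succeq0$ for all $N$. Take $B$ and $\lambda$ that work for both values of $\ell$. By Equation \ref{eq:blocks}, $V_n$ exists with $\eta=B+2\lambda$.
\end{proof}

The case $\alpha>2$ is not vacuous. Start from the $Poi(1)$ probabilities and add a small multiple of $k^{-\alpha-1}$ at each $k\geq p$. Then adjust the masses at $0,\ldots,p-1$, by solving a Vandermonde system, to restore the moments of orders $0,\ldots,p-1$. The result satisfies $(A_\alpha)$. Its limit laws obey the stability identity of \cite{townes}, although the classifications in \cite{townes,aldridge} stop at $\alpha=2$. In \cite{townes}, larger indices are excluded by inferring that a law with equal mean and variance is Poisson, and this inference fails for these laws.

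\section{Hermite convergence}

\subsection{Criteria for light and heavy tails}

If $X$ is compound Poisson, then $\kappa_j(a)\geq0$ for all $j\geq1$. Hence $\Psi_{a,0}\succeq0$, and $(A_2)$ implies $X\in\D(2)$.

In general some condition on the tail is unavoidable. For $\alpha=2$, Proposition \ref{prop:formal} gives $b_n\to\infty$. Existence of $V_n$ then forces $k!\Pr(a_n\circ S_n=k)\geq c\,b_n^k$ for all $k$, with $c>0$ depending on $n$. This fails if $X$ is bounded. It also fails for every law on the numbers $x=2^{2^j}$, because for $k=nx+1$ the event $S_n\geq k$ forces $S_n\geq x^2$, which makes the left side at most $e^{-c'x^2}$ for large $x$. Admissibility excludes such examples.

For light tails, the relevant condition concerns $\psi(w)=G(1+w)e^{-mw}$:
\begin{equation}\tag{$L$}
|\psi(w)|\leq\psi(|w|)\qquad\text{for all complex $w$ with }|w|<R.
\end{equation}
For heavy tails, let $q\geq3$ be odd and put
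\[r_0(a)=a^{1/(q-1)},\qquad I(a)=\frac{r_0(a)^2}{a^2},\qquad\|X\|_{i,a}=\E[X^i(1-a)^X]^{1/i}.\]
The relevant condition is
\begin{equation}\tag{$H_q$}
\liminf_{a\downarrow0}\;r_0(a)\max_{1\leq i\leq I(a)}\frac{\|X\|_{i,a}}{i}>0.
\end{equation}
We call $q$ a \textit{leading order} of $X$ if $\E[X^{q-1}]<\infty$ and $\kappa_j=0$ for all odd $j$ with $3\leq j<q$. In particular, $q=3$ is a leading order whenever the variance is finite.

\begin{theorem}\label{thm:hermite}\textit{Hermite domain of attraction}

Let $X$ be admissible and satisfy $(A_2)$.
\begin{enumerate}[label=(\roman*)]
\item If $\var[X]=\infty$, then $X\in\D(2)$.
\item If $X$ is light tailed and steep, then $X\in\D(2)$ if and only if $(L)$ holds.
\item Let $X$ be heavy tailed with leading order $q$. If $\kappa_q\in(0,\infty]$ or $(H_q)$ holds, then $X\in\D(2)$.
\item Let $q$ be a leading order with $\kappa_q<0$ and $\E[X^{q+1}]<\infty$. If $X\in\D(2)$, then $(H_q)$ holds.
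\end{enumerate}
Part (iv) and the necessity of $(L)$ require neither admissibility nor steepness.
\end{theorem}

The proof is in Appendix \ref{app:hermite}.

\begin{corollary}
Let $X$ be admissible, overdispersed and heavy tailed, with all moments finite. There is a least odd $q\geq3$ with $\kappa_q\neq0$, and $X\in\D(2)$ if and only if $\kappa_q>0$ or $(H_q)$ holds.
\end{corollary}
\begin{proof}
Only the existence of $q$ needs proof. If there were none, the odd coefficients of $\Psi_{a,0}^{n_0}$ would tend to zero as $a\downarrow0$. Lemma \ref{lem:far}(i) would then give $\E[X^k]\leq(Ck)^k$ for all large odd $k$, so $X$ would be light tailed.
\end{proof}

\subsection{A sharp tail threshold}

\begin{corollary}\label{cor:threshold}
Let $X$ be overdispersed with leading order $q$, and put $\theta=(2q-4)/(2q-3)$.
\begin{enumerate}[label=(\roman*)]
\item If $\Pr(x\leq X\leq Cx)\geq\exp(-Cx^\theta)$ for some $C$ and all $x\geq1$, then $X\in\D(2)$.
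\item If $\kappa_q<0$ and $x^{-\theta}\log\Pr(X>x)\to-\infty$, then $X$ is not attracted to any non-Poisson law.
\end{enumerate}
\end{corollary}
\begin{proof}
Note that $I^{1/\theta-1}=1/r_0$. In (i), $X$ is gap-free and heavy tailed. Take $i=\lfloor I\rfloor$ and $x=i^{1/\theta}$, so that $ax\leq\sqrt I\leq i$ for small $a$. Then
\[\|X\|_{i,a}^i\geq x^ie^{-2Cax}e^{-Ci}\geq(xe^{-3C})^i.\]
Since $x/i\sim1/r_0$, condition $(H_q)$ holds.

In (ii), $\E[\exp(\lambda X^\theta)]<\infty$ for every $\lambda$, so $\E[X^i]^{1/i}=o(i^{1/\theta})$. The maximum in $(H_q)$ is therefore $o(1/r_0)$, and $X\notin\D(2)$. Theorem \ref{thm:main}(i) excludes the other indices.
\end{proof}

The thresholds are $2/3,\ 6/7,\ 10/11,\ldots$. To see that $2/3$ is sharp, let $Y$ equal $2$ with probability $1/4$ and $0$ otherwise. It has $\kappa_2=1/4$ and $\kappa_3=-1/2$. Given $\vartheta>0$, mix the law of $Y$ with a small positive proportion of the count law with $\Pr(W\geq k)=\exp(-k^\vartheta)$, keeping $\kappa_2>0>\kappa_3$. The mixture belongs to $\D(2)$ if and only if $\vartheta\leq2/3$.

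Hermite convergence can also fail in standard models. Let $X$ be zero-inflated Poisson, equal to a $Poi(\lambda)$ variable with probability $p\in(0,1)$ and to zero otherwise. If $p>1/2$, then $\kappa_3=\lambda^3p(1-p)(1-2p)<0$ and Corollary \ref{cor:threshold}(ii) applies. If $p\leq1/2$, put $p_a=pe^{-a\lambda}/(1-p+pe^{-a\lambda})\leq1/2$. Then
\[k!\,[w^k]\Psi_{a,0}=\lambda^k\big(p_a(1-p_a)^k+(1-p_a)(-p_a)^k\big)\geq0.\]
So $X\in\D(2)$ if and only if $p\leq1/2$, although $X$ is always overdispersed.

\section{Triangular arrays}

Without centering, the limits of null arrays of count variables are the compound Poisson laws. Townes \cite[Section 2.4]{townes} suggested that normalized sums have no other limits. Poisson centering in fact produces a much larger class, which contains the $Bern(1/2)$ law. The reason, first observed by L\'evy \cite{levy} for exponentials of polynomials, is that the logarithm of a PGF can have negative coefficients.

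\begin{theorem}\label{thm:array}\textit{Limits of null arrays}

For a count variable $V$ with PGF $H$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There are count variables $X_{n1},\ldots,X_{nn}$, i.i.d.\ within each row and with $\Pr(X_{n1}\neq0)\to0$, and constants $b_n$, such that $(\sum_iX_{ni})\oplus(-b_n)$ exists for large $n$ and converges to $V$ in distribution.
\item $H$ has no zeros in the open unit disc.
\end{enumerate}
\end{theorem}
\begin{proof}
Once $\Pr(X_{n1}=0)>1/2$, the PGF of the centered sum has no zeros in the disc. So (i) implies (ii) by Hurwitz's theorem.

Conversely, the class of laws satisfying (i) is closed under weak limits, by a diagonal argument. Under (ii), $H$ is the limit as $\rho\uparrow1$ of the PGFs
\[\frac{H(\rho z)}{H(\rho)}\exp\Big((1-\rho)\sum_{j\geq1}\frac{z^j-1}{j^2}\Big),\]
and the coefficients of $\log H(\rho z)$ decay geometrically. We may therefore assume that $\log H=\sum_jc_jz^j$, where $c_j>0$ for all $j\geq d-1$ and $d\geq3$. Take $P$ and $j_0$ from Lemma \ref{lem:poly}, and fix $\lambda>0$.

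For each $j\geq1$, $k!\lambda^{-k}[z^k](P^je^{\lambda z})$ is a polynomial in $k$ with positive leading coefficient. It is thus bounded below for $k\geq0$, and it is nonnegative at integers $k\geq0$ when $j\geq j_0$. Expanding $e^{P/n}$ gives
\[k!\,\lambda^{-k}[z^k]e^{P(z)/n+\lambda z}\geq1-O(1/n)\]
uniformly in $k$. Hence $H(z)^{1/n}e^{2\lambda(z-1)}$ is a PGF for large $n$. Let $\lambda=\lambda_n\to0$ slowly, use this PGF for $X_{n1}$, and take $b_n=2n\lambda_n$. The centered sum then has PGF $H$.
\end{proof}

\section{Discussion}

For $\alpha<2$, the broadly discrete stable laws attract exactly the count distributions that the classical stable laws attract. For $\alpha=2$ the analogy breaks down, because the existence of the normalized sum depends on odd factorial cumulants and on the far tail.

Our description of $\D(2)$ is not complete. The criteria do not decide every inadmissible law, nor every light tailed law that is not steep. They also leave open heavy tailed laws for which $\kappa_q\leq0$, $\E[X^{q+1}]=\infty$ and $(H_q)$ fails. For $\alpha>2$, and for $\alpha=2$ with finite variance, our general arguments give convergence only when the translation parameter $\delta$ is large enough. It would be interesting to find the smallest attainable $\delta$.

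\appendix

\section{Proof of Lemma \ref{lem:far}}\label{app:far}

\subsection{Reduction to Charlier polynomials}

Let $s=1-a$ and $M=n\beta s\in[0,mn]$. Under $\tP$, let the $X_i$ be i.i.d.\ with probabilities $s^x\Pr(X=x)/G(s)$. Then
\[s^ku_k=\tE[\pi_k(S_n)],\qquad\text{where }\pi_k(N)=[w^k]\,(1+w)^Ne^{-Mw}.\]
The $\pi_k$ are Charlier polynomials. For fixed $N$, the numbers $y_j=j!\,\pi_j(N)$ satisfy $y_0=1$, $y_1=N-M$ and
\[y_{j+1}=(N-M-j)y_j-jMy_{j-1}.\]
Put $D=\lceil M+\sqrt{kM}\,\rceil$ and suppose $N\geq k+2D$. By induction, $y_{j+1}\geq(N-j-D)y_j>0$ for $j<k$. Indeed, the previous step gives $y_j/y_{j-1}\geq\sqrt{kM}$, so $jMy_{j-1}\leq\sqrt{kM}\,y_j$. Hence
\begin{equation}\label{eq:lower}
\pi_k(N)\geq\binom{N-D}{k}\qquad\text{for }N\geq k+2D.
\end{equation}
For all $N\geq0$ and $\rho>0$, Cauchy's estimate gives
\begin{equation}\label{eq:upper}
|\pi_k(N)|\leq(1+\rho)^N\rho^{-k}e^{M\rho}\leq\rho^{N-k}e^{N/\rho+M\rho}.
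\end{equation}

\subsection{Gap-free case}

Since $s\geq1/2$, there is $C_1$ independent of $a$ with $\tP(X\geq x)\geq e^{-C_1x}$ for $x\geq1$. Fix an integer $\rho\geq2e^{3(1+C_1)}$, and put $n_0=4\rho$ and $h=\lceil k/\rho\rceil$. Choose $K$ so large that $k\geq Kn$ implies
\[h\leq2k/\rho\qquad\text{and}\qquad M\rho+2D\log\rho\leq h.\]
In particular $2D\leq h\leq k$. Let $p_*=\tP(S_n\geq k+2h)$. By Equation \ref{eq:lower},
\[\Pi:=\tE[\pi_k(S_n);S_n\geq k+2D]\geq\binom{k+h}{h}p_*\geq(\rho/2)^hp_*.\]

Now let $0\leq N=k+2D-j$ with $j\geq1$. Equation \ref{eq:upper} gives $|\pi_k(N)|\leq\rho^{-j}e^{3h}$. Given $S_n=N$, the variable $X_n$ has mean $N/n\leq h/2$. So Markov's inequality gives $\tP(S_n=N)\leq2\,\tP(S_{n-1}\geq N-h)$. Replacing the last summand by a large one gives
\[p_*\geq\tP(S_{n-1}\geq N-h)\,\tP(X_n\geq j+3h)\geq\tfrac12\tP(S_n=N)\,e^{-C_1(j+3h)}.\]
Consequently
\[\tE\big[|\pi_k(S_n)|;S_n<k+2D\big]\leq2p_*e^{3(1+C_1)h}\sum_{j\geq1}(e^{C_1}/\rho)^j\leq\Pi/2,\]
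and $u_k\geq\Pi/2\geq0$. On the event $X_1\geq4k$, Equation \ref{eq:lower} gives $\pi_k(S_n)\geq(X_1/(2k))^k$. Hence $\E[X^ks^X]\leq(4k)^k+2(2k)^ku_k$, which proves (i) in this case.

\subsection{Mixed Poisson case}

Here $k!\,u_k=\E[(T-n\beta)^k]$, where $T$ is a sum of $n$ independent variables with the law of $\Lambda$ reweighted by $e^{-a\Lambda}$. The negative part of this expectation is at most $(nm)^k$. Choose $\lambda_0>2m$ with $p_0=\E[e^{-\Lambda};\Lambda\geq\lambda_0]>0$. The positive part $\Pi$ is at least $p_0^n(n(\lambda_0-m))^k$. This exceeds $2(nm)^k$ for $k\geq Kn$ if $K$ is large, and then $k!\,u_k\geq\Pi/2$.

Keeping only one summand of $T$ gives $2^k\Pi\geq\E[\Lambda^ke^{-a\Lambda}]-(2nm)^k$. Also
\[\E[\Lambda^ke^{-a\Lambda}]=G^{(k)}(s)\geq2^{-k}\big(\E[X^ks^X]-(2k)^k\big).\]
These inequalities prove (i) in this case.

\subsection{Heavy tails}

By (i), we may assume $cn\leq k\leq Kn$. Then $k+2D\leq K'n$ for a constant $K'\geq K$. By Equation \ref{eq:upper} with $\rho=1$, the negative part of $\tE[\pi_k(S_n)]$ is at most $(2^{K'}e^m)^n$. Fix $L\geq2K'$ with $(L/(2K))^c>2^{K'}e^{m+1}$. Equation \ref{eq:lower} gives $\pi_k(N)\geq(L/(2K))^{cn}$ for $N\geq Ln$. It therefore suffices to show that $\tP(S_n\geq Ln)\geq e^{-n}$.

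Since $R=0$, there is $x\geq L$ with $\Pr(X=x)>e^{-x/(2L)}$. The same holds under $\tP$ for small $a$. The first $\lceil Ln/x\rceil$ summands then all equal $x$ with probability at least $e^{-n/2-x/(2L)}$, which exceeds $e^{-n}$ for large $n$. This proves (ii). \qed

\section{Proof of Theorem \ref{thm:hermite}}\label{app:hermite}

\subsection{Common estimates}

Under $(A_2)$ the mean is finite and $\kappa_2(a)>0$ near zero. Hence $0\leq\beta\leq m$ whenever $a>0$ and $\varepsilon\geq0$ are small, as Lemma \ref{lem:far} requires.

For fixed $\ell$ and $j$, consider $[w^j]\Psi_{a,\varepsilon}^\ell$ as $a,\varepsilon\to0$. If $\E[X^j]<\infty$, it has a finite limit. If $\E[X^j]=\infty$, it tends to $+\infty$. To see this, apply Lemma \ref{lem:moments}(i) to $S_\ell$: the coefficient of $w^j$ in $G(1-a+w)^\ell$ tends to infinity and dominates all the earlier ones.

We use the following standard form of the saddle point method.

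\begin{lemma}\label{lem:saddle}
Let $k=k_n\to\infty$. Let $g_n$ be analytic in a fixed neighborhood of the arc $\{e^{i\theta}:|\theta|\leq\theta_0\}$, where $0<\theta_0\leq\pi/2$, and real on the real axis. Suppose $g_n\to g$ uniformly there, that $g'(1)=1$ and $\sigma^2=1+g''(1)>0$, and that $\re g<g(1)$ on the arc away from $1$. Put $F=\exp(kg_n)$. There are $\rho=\rho_n\to1$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The integrals of $F(\rho e^{i\theta})e^{-ik\theta}$ and of $|F(\rho e^{i\theta})|$ over $|\theta|\leq\theta_0$ are both asymptotic to $F(\rho)\sqrt{2\pi/(k\sigma^2)}$.
\item Suppose $g_n$ is analytic and tends to $z^2/2$ uniformly on $|z|<2$. If $F(-\rho)/F(\rho)\to0$, then
\[\rho^k[z^k]F\sim\frac1{2\pi}\int_{-\pi}^\pi|F(\rho e^{i\theta})|\,d\theta.\]
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\sigma^2>0$, the equation $\rho g_n'(\rho)=1$ has a solution $\rho\to1$. Then
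\[g_n(\rho e^{i\theta})-g_n(\rho)-i\theta=-\big(\sigma^2/2+o(1)+O(\theta)\big)\theta^2,\]
and for large $n$ the real part is at most $-c\theta^2$ on the whole arc, with $c>0$. Substituting $\theta=t/\sqrt k$ gives (i) by dominated convergence.

For (ii), take $\theta_0=\pi/2$. The even function $\theta\mapsto\re g_n(-\rho e^{i\theta})$ converges with its derivatives to $\frac12\cos2\theta$. It is therefore at most $g_n(-\rho)-c\theta^2$ for $|\theta|\leq\pi/2$. So the left half of the circle contributes $O(F(-\rho)/\sqrt k)$ to both integrals, and Cauchy's formula gives the result.
\end{proof}

\subsection{Case of infinite variance}

Let $\ell\in\{n_0,n_0+1\}$. The first two coefficients of $\Psi_{a,0}^\ell$ are $1$ and $0$. The finitely many of order $2\leq k<K\ell$ tend to $+\infty$ as $a\downarrow0$. The rest are nonnegative by Lemma \ref{lem:far}. Thus $\Psi_{a,0}^\ell\succeq0$ for small $a$. Equation \ref{eq:blocks} and Proposition \ref{prop:formal}(ii) give part (i).

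\subsection{Case of light tails}

Suppose $X\in\D(2)$. By Proposition \ref{prop:formal}(i), $a\to0$ and $\varepsilon=\eta_n/(na)\to0$, so $\Psi_{a,\varepsilon}\to\psi$ on $|w|<R$. From $\Psi_{a,\varepsilon}^n\succeq0$ we get $|\Psi_{a,\varepsilon}(w)|\leq\Psi_{a,\varepsilon}(|w|)$, and $(L)$ follows in the limit.

Conversely, assume $(L)$ and put $\mu(w)=w\psi'(w)/\psi(w)$. As in the polynomial theory \cite{deangelis,be}, the modulus inequality forces $\mu'(r)>0$ for $0<r<R$. To verify this, let $c\zeta^j$, with $j\geq2$, be the first nonzero term of $\log\psi(re^\zeta)-\log\psi(r)-\mu(r)\zeta$. It exists because $\psi$ is nonconstant and $\psi(0)=1$. Condition $(L)$ implies $c\cos j\phi\leq c\cos^j\phi$ for all real $\phi$. The choice $\phi=\pi/j$ excludes $c<0$, and then $\phi=2\pi/j$ excludes $j\geq3$.

Next, $\mu(r)\to\infty$ as $r\uparrow R$. For $R<\infty$ this is steepness. If $R=\infty$, then $X$ is not gap-free, so it is mixed Poisson and $\psi(r)=\E[e^{r(\Lambda-m)}]$ grows at least exponentially. Fix $r_1<R$ with $\mu(r_1)>K$. The function $\mu'(w)/w$ is analytic near $[0,r_1]$ and positive on it, with value $2\kappa_2$ at zero. So there is $\theta_0\in(0,\pi/2)$ such that $\psi(w)\neq0$ and $\re(w\mu'(w))>0$ when $0<|w|\leq r_1$ and $|\arg w|\leq\theta_0$. On these arcs $\log|\psi(re^{i\theta})|$ is strictly concave in $\theta$, with its maximum at zero.

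Take $a=n^{-1/2}$ and $\varepsilon=Ba$, so that $\eta_n=B$. Then
\[\Psi(w):=\Psi_{a,\varepsilon}(w)=\frac{\psi(w-a)}{\psi(-a)}e^{(m-\beta)w},\qquad m-\beta\geq Ba.\]
Since $\psi'(0)=0$, we have $\psi(w-a)-\psi(w)=O(ar)$ for $a\leq|w|=r\leq r_1$. With $(L)$ this gives $|\psi(w-a)|\leq\psi(r-a)e^{Car}$, where $C$ does not depend on $B$. Fix $B$ with $B(1-\cos\theta_0)\geq C+1$. Then
\begin{equation}\label{eq:minor}
|\Psi(re^{i\theta})|\leq\Psi(r)e^{-ar}\qquad\text{for }a\leq r\leq r_1,\quad\theta_0\leq|\theta|\leq\pi.
\end{equation}

Suppose $[w^k]\Psi^n<0$ for some $k=k_n$ along a subsequence. Lemma \ref{lem:far} gives $k<Kn$. Also $k\to\infty$, because $\Psi(az)^n$ tends coefficientwise to $\exp(Bz+\kappa_2z^2/2)$, whose coefficients are positive. Define $r$ by $\mu(r)=k/n$. Then $r^2\asymp k/n$, so $r/a\to\infty$ and $nar\asymp\sqrt k$. We may assume $r\to r_*\in[0,r_1)$.

The functions $g_n(z)=(n/k)\log\Psi(rz)$ tend to $\log\psi(r_*z)/\mu(r_*)$ if $r_*>0$, and to $z^2/2$ if $r_*=0$. In both cases Lemma \ref{lem:saddle}(i) applies. In Cauchy's integral for $[z^k]\Psi(rz)^n$, normalized by $\rho^{-k}\Psi(\rho r)^n$, the arc $|\theta|\leq\theta_0$ contributes a positive amount of order $k^{-1/2}$. By Equation \ref{eq:minor} the rest contributes $O(e^{-c\sqrt k})$. So the coefficient is positive, a contradiction. Hence $V_n$ exists for large $n$, which proves part (ii).

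\subsection{Case of heavy tails: sufficiency}

Again take $a=n^{-1/2}$ and $\varepsilon=Ba$, with $B\geq1$. Let $\ell\in\{n_0,n_0+1\}$, let $N\sim n/(2n_0+1)$, and write $\Theta=\Psi_{a,\varepsilon}^\ell=\sum_ju_jw^j$. By Equation \ref{eq:blocks}, it suffices to show that for each large $B$ we have $\Theta^N\succeq0$ for all large $n$. Suppose that $[w^k]\Theta^N<0$ along a subsequence. Lemma \ref{lem:far}(ii) gives $k=o(n)$.

\textbf{The polynomial part.} Put $d=\max(K\ell,q)$. Let $L>1$ exceed all the finite limits of $u_0,\ldots,u_d$, which do not depend on $B$. Define
\[P(w)=\sum_{j\leq d}\min(u_j,L)\,w^j.\]
Then $\Theta-P\succeq0$ by Lemma \ref{lem:far}, and the coefficients of $P$ converge. The first three are $1$, $\ell Ba$ and $v+o(1)$, where $v=\ell\kappa_2/2$. For odd $j$ with $3\leq j<q$ we have $\kappa_j(a)=O(a)$, because $\kappa_j=0$ and $\E[X^{j+1}]<\infty$. By Equation \ref{eq:Psi}, the corresponding coefficients of $P$ are $O(a)$. The coefficient of $w^q$ tends to a number $p_q$ that has the sign of $\kappa_q$ and does not depend on $B$. Thus, as $a,r\to0$,
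\begin{equation}\label{eq:odd}
P(r)-P(-r)=2\ell Bar(1+o(1))+2(p_q+o(1))r^q.
\end{equation}

Consider integers $l\sim N$ and $j=o(n)$ with $j\to\infty$, and put $r=\sqrt{j/(2vl)}$. Then $r\to0$ and $a/r\to0$, so $(l/j)\log P(rz)\to z^2/2$ uniformly on $|z|<2$. Assume one of the following:
\begin{enumerate}[label=(\alph*)]
\item $\kappa_q>0$;
\item $r\leq Ar_0(a)$ for a constant $A$, and $B$ is large enough in terms of $A$.
\end{enumerate}
For any $r'\sim r$, Equation \ref{eq:odd} gives $P(r')-P(-r')\geq ar'$ for large $n$. Since $lar'\asymp\sqrt j\to\infty$, Lemma \ref{lem:saddle}(ii) provides $r'\sim r$ with
\begin{equation}\label{eq:bulk}
(r')^j[w^j]P^l\sim\frac1{2\pi}\int_{-\pi}^\pi|P(r'e^{i\theta})|^l\,d\theta.
\end{equation}
In particular $[w^j]P^l>0$. This also holds for bounded $j$, because $P(az)^l$ tends coefficientwise to $\exp((\ell Bz+vz^2)/(2n_0+1))$. By passing to subsequences, $[w^j]P^l>0$ eventually along any sequence $l\sim N$, $j=o(n)$ that satisfies (a) or (b).

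\textbf{Case of} $\kappa_q>0$. Expand $\Theta^N=\sum_h\binom Nh(\Theta-P)^hP^{N-h}$. Only terms with $h\leq k$ contribute to $w^k$. A negative coefficient therefore yields $l\sim N$ and $j\leq k$ with $[w^j]P^l<0$, a contradiction.

\textbf{Case of} $(H_q)$. Write $r_0=r_0(a)$ and $I=I(a)=nr_0^2$, so that $I\to\infty$. By Jensen's inequality, $\|X\|_{i,a}$ is nondecreasing in $i$. At the cost of a constant, we may therefore take the index in $(H_q)$ to be larger than $d$. Lemma \ref{lem:far}(i) then gives $i=i_n$ with
\[d<i\leq I\qquad\text{and}\qquad U:=u_i\geq(c/r_0)^i,\]
where $c>0$ does not depend on $B$. Since $\Theta-P-Uw^i\succeq0$, the same expansion yields $l\sim N$ and $k'\leq k$ such that
\[0>[w^{k'}](P+Uw^i)^l=\sum_{0\leq h\leq k'/i}T_h,\qquad T_h=\binom lhU^h[w^{k'-hi}]P^{l-h}.\]

Choose $A>3/c$ so large that $J=vNA^2r_0^2\geq2I$, and then choose $B$ as in (b). Let $h_*$ be the least $h\geq0$ with $k'-hi\leq J$. The terms with $h\geq h_*$ satisfy (b), so they are positive. Hence $h_*\geq1$, and $j_*=k'-h_*i$ lies in $(J/2,J]$. Let $r'$ be the radius in Equation \ref{eq:bulk} for the pair $(l-h_*,j_*)$. For large $n$ we have $r'\geq Ar_0/3$, so $U(r')^i\geq1$. Also $|P|\leq2$ on the circle of radius $r'$.

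For $h<h_*$, Cauchy's formula on this circle and Equation \ref{eq:bulk} give
\[\big|[w^{k'-hi}]P^{l-h}\big|\leq2\big(2(r')^{-i}\big)^{h_*-h}\,[w^{j_*}]P^{l-h_*}.\]
It follows that
\[\frac{|T_h|}{T_{h_*}}\leq2\left(\frac{2h_*}{(l-h_*)\,U(r')^i}\right)^{h_*-h}.\]
Since $h_*=o(l)$, these bounds sum to $o(1)$. Thus $\sum_hT_h>0$, a contradiction. This proves part (iii).

\subsection{Necessity of the moment condition}

Under the assumptions of part (iv), suppose that $X\in\D(2)$. Proposition \ref{prop:formal}(i) gives $a_n\sim c\,n^{-1/2}$ and $\varepsilon=O(a_n)$. If $(H_q)$ fails, there is a sequence $a'\to0$ along which
\[\zeta=r_0(a')\max_{i\leq I(a')}\|X\|_{i,a'}/i\to0.\]
Let $\omega\to\infty$ so slowly that $\omega\zeta\to0$ and $\omega r_0(a')\to0$. Choose $n$ with $a=a_n\sim\omega a'$. Let $k$ be the largest odd integer with $(q+2)k\leq I(a')$, and put $r=\sqrt{k/(n\kappa_2)}$. Then $k\to\infty$ and $r\asymp\omega r_0(a')$, so $r\to0$ and $r^{q-1}/a\to\infty$. Since $a\geq a'$, there is $\tau\asymp\omega\zeta\to0$ with
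\[\|X\|_{j,a}\leq\tau j/r\qquad\text{for }1\leq j\leq(q+2)k.\]

Put $q'=(q+1)^2/(q+2)$, which lies in $(q,q+1)$. For $q<i\leq k$, apply H\"older's inequality between the orders $q+1$ and $j=(q+2)(i-q')$. It gives $\|X\|_{i,a}^i\leq C(\tau j/r)^{i-q'}$. Since $f_i(a)\leq2^i\|X\|_{i,a}^i/i!$ and $j\leq(q+2)i$, we get $f_i(a)\leq C_2^i(\tau/r)^{i-q'}$ for a constant $C_2$. Therefore
\[\sum_{q<i\leq k}f_i(a)(2r)^i=O(r^{q'})=o(r^q).\]

Let $\Psi_k$ be obtained from $\Psi_{a,\varepsilon}$ by replacing $G(1-a+w)$ with its Taylor polynomial of degree $k$. This does not change the coefficient of $w^k$ in the $n$th power. Uniformly on $|w|\leq2r$,
\[\log\Psi_k(w)=\varepsilon w+\sum_{j=2}^q\kappa_j(a)\frac{w^j}{j!}+o(r^q).\]
Put $F(z)=\Psi_k(-rz)^n$. Then $k^{-1}\log F\to z^2/2$ uniformly on $|z|<2$. The odd coefficients of order less than $q$ in the last display are $O(a)$. So for any $\rho\to1$,
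\[\log\frac{F(-\rho)}{F(\rho)}=n\Big(O(ar)+\big(2\kappa_q/q!+o(1)\big)r^q\Big)\to-\infty,\]
because $\kappa_q<0$, $ar=o(r^q)$ and $nar\asymp\sqrt k\to\infty$. Lemma \ref{lem:saddle}(ii) now gives
\[0<[z^k]F=(-r)^k[w^k]\Psi_{a,\varepsilon}^n.\]
As $k$ is odd, $V_n$ would have a negative probability at $k$. This contradiction proves part (iv). \qed

\end{document}
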